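# A Matrix Intermediate Value Theorem and the Topological Complexity of Symmetric Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratically convergent methods for direct and inverse symmetric eigenvalue problems commonly use tolerance tests when the multiplicities are not prescribed. We determine how many tests are unavoidable in three basic computations. As in Smale's model, we count all tests in the computation tree, and we allow arbitrary continuous operations at no cost. The inputs are $n\times n$ matrices of norm at most one. The sign function of a symmetric matrix and the orthogonal polar factor of a general matrix, with mixed forward–backward error $\varepsilon\le 1/2$, each require exactly $n$ tests. An eigenbasis of a symmetric matrix with error $\varepsilon\le 1/(8n)$ requires exactly $n(n-1)/2$ tests. The first count rests on a matrix intermediate value theorem: any $n$ continuous matrix-valued maps on the unit ball that point outward at the boundary are singular at a common point. This theorem also solves a class of nonlinear inverse eigenvalue problems with prescribed multiplicities of sum at most $n$, in which the unknown is a full symmetric matrix subject to continuous perturbations of asymptotic relative size less than one.

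## 1 Introduction

Let $A$ be a real symmetric $n\times n$ matrix, let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, and consider

$$X^{\mathrm T}X=I,\qquad X^{\mathrm T}AX=\Lambda. \tag{1}$$

In the direct eigenvalue problem, $A$ is given. In the inverse problem, $A$ depends on unknown parameters, and some or all of the $\lambda_i$ are given. We write $\|\cdot\|$ for the Euclidean and spectral norms.

Linearizing (1) leads to divisions by $\lambda_j-\lambda_i$. For the inverse problem with all eigenvalues prescribed, Aishima [1] avoids the zero divisors by fixing a basis of each eigenspace through the polar decomposition. If the multiplicities are not known beforehand, the usual remedy is to decide with a tolerance which eigenvalues are equal. This is done for unspecified eigenvalues by Friedland, Nocedal, and Overton [5, §3.2], and in iterative refinement for the direct problem [13, 18]. The tolerance is singled out in [1, §4] as an unresolved drawback. One might hope to replace it by a smooth cutoff, or by a small perturbation that makes the eigenvalues repel.

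We determine the limits of all such devices for the computations below. Let $\mathcal M_n$ be either the space of real symmetric $n\times n$ matrices (the *symmetric case*) or the space of all real $n\times n$ matrices (the *general case*). Put

$$\mathcal B_n:=\{M\in\mathcal M_n \mid \|M\|\le1\},\qquad \mathrm{pol}(M):=M(M^{\mathrm T}M)^{-1/2}\quad(\det M\ne0).$$

**Problem P.** Given $M\in\mathcal B_n$, find $R\in\mathcal M_n$ such that $\|R-\mathrm{pol}(M')\|<\varepsilon$ for some nonsingular $M'\in\mathcal M_n$ with $\|M'-M\|<\varepsilon$.

**Problem E.** Given a symmetric $A$ with $\|A\|\le1$, find $X$ and a diagonal $\Lambda$ such that $\|X^{\mathrm T}X-I\|<\varepsilon$ and $\|AX-X\Lambda\|<\varepsilon$.

In the general case, Problem P is the orthogonal Procrustes problem underlying [1]. In the symmetric case, $\mathrm{pol}$ is the matrix sign function. Problem P then asks for a splitting of the spectrum at a threshold, with complete freedom for eigenvalues near that threshold.

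The *topological complexity* of a problem is the least number of tests in a computation tree that solves it [17]. We prove that it is $n$ for Problem P when $0<\varepsilon\le1/2$, and $n(n-1)/2$ for Problem E when $0<\varepsilon\le1/(8n)$.

The main step is Theorem 1. It implies that, if $F_1,\dots,F_n:\mathcal B_n\to\mathcal M_n$ are continuous and $\|F_j(M)-M\|\le1$ on the boundary, then all $n$ matrices $F_j(M)$ are singular for some $M$. For $n=1$, this is Bolzano's theorem. For larger $n$, it says that no continuous rule for perturbing a matrix guarantees nonsingularity with fewer trials than scalar shifts do. Theorem 4 converts this into an existence theorem for inverse eigenvalue problems with multiple eigenvalues and a full symmetric unknown.

Section 2 describes the model and gives algorithms attaining the two counts. Section 3 contains the lower bounds and the existence theorem. Section 4 relates the results to earlier work and to iterative methods. Section 5 gives two examples, and Section 6 concludes.

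## 2 Algorithms with few tests

An *algorithm* is a finite rooted tree. An operation node has one child and applies a continuous function, defined on an open set, to numbers already available. A *test* has two children and checks whether an available number is positive. A leaf returns an output. For every input, the operations encountered must be defined and the output must be correct. Division, square roots, maxima, and smooth cutoffs are thus free. A tree with $m$ leaves has $m-1$ tests.

The following reduction is due in substance to Smale [17] and Vassiliev [19].

**Lemma 1.** *Suppose that the inputs form a compact subset of a Euclidean space and that correctness is an open condition on input–output pairs. Let $m$ be the least size of a cover of the inputs by relatively open sets, each carrying a continuous correct output. Then the topological complexity is $m-1$. It is attained using only constants, additions, and multiplications as operations.*

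*Proof.* The operations on the path to a leaf define a continuous function on a relatively open set of inputs. The subset on which its value is correct is open and contains every input reaching that leaf. Hence there are at least $m$ leaves.

Conversely, take such a cover $U_1,\dots,U_m$ and a subordinate partition of unity $\rho_j$. Choose polynomials $q_j$ with $|q_j-\rho_j|<1/(4m)$. Test $q_j>1/(2m)$ successively for $j=1,\dots,m-1$. Select the first successful index, or $m$ if all tests fail. The input then lies in the compact subset $\{\rho_j\ge1/(4m)\}$ of the selected $U_j$. On this subset, a sufficiently accurate polynomial approximation of the continuous output is still correct. □

Both problems satisfy the assumptions. For Problem P, there is also an explicit algorithm. Let $0<\varepsilon\le1/2$ and put

$$h:=\frac{\varepsilon}{n+1},\qquad \kappa:=n!\,(h/2)^n.$$

**Algorithm 1** Solution of Problem P with $n$ tests.

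1. For $j=0,\dots,n-1$, test whether $|\det(M+jhI)|\ge\kappa$. Select the first successful $j$, or $j=n$ if all tests fail.
2. Set $M':=M+jhI$ and $R:=M'/2$.
3. Repeat $R:=R(3I-R^{\mathrm T}R)/2$ a fixed number of times, depending only on $n$ and $\varepsilon$.

The polynomial $p(t)=\det(M+tI)$ is monic, so $\sum_{j=0}^n(-1)^{n-j}\binom nj p(jh)=n!\,h^n$. Thus $|p(jh)|\ge\kappa$ for some $j\le n$, and the selected matrix satisfies $|\det M'|\ge\kappa$. The singular values of $M'/2$ lie in $[2^{-n}\kappa,1]$. Line 3 is the Newton–Schulz iteration [9], which replaces each singular value $\sigma$ by $\sigma(3-\sigma^2)/2$. Hence $O(n\log(1/\varepsilon))$ repetitions suffice.

For Problem E, we use Schubert cells.

**Lemma 2.** *For every $\varepsilon>0$, Problem E can be solved with $n(n-1)/2$ tests.*

*Proof.* An orthonormal eigenbasis $\boldsymbol x_1,\dots,\boldsymbol x_n$ of $A$, ordered by increasing eigenvalues, determines a complete flag with subspaces $\mathrm{span}(\boldsymbol x_1,\dots,\boldsymbol x_i)$. Call it an *eigenflag*. The eigenflags of $A$ are precisely the complete flags refining one partial flag.

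The manifold of complete flags is divided into Schubert cells of dimensions $0,\dots,n(n-1)/2$, and the cells of dimension at most $l$ form a closed set. Among the refinements of a given partial flag, exactly one lies in a cell of the least possible dimension. This is the description of Schubert cells by shortest coset representatives [2, §21]. Denote that eigenflag by $\Phi(A)$ and the dimension of its cell by $\ell(A)$.

If $A_k\to A$, every accumulation point of $\Phi(A_k)$ is an eigenflag of $A$. It follows that $\{\ell\le l\}$ is closed and, by uniqueness, that $\Phi$ is continuous on $\{\ell=l\}$. Over the disjoint union of the $l$-dimensional cells, the signs of the basis vectors can be chosen continuously. We therefore obtain a continuous exact solution $(X,\Lambda)$ of (1) on $\{\ell=l\}$.

This set is closed in the open set $\{\ell\ge l\}$. Extend $(X,\Lambda)$ to the latter by Tietze's theorem, and let $U_l$ be the open set on which the extension is correct. The sets $U_0,\dots,U_{n(n-1)/2}$ cover all inputs, so Lemma 1 applies. □

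## 3 Analysis of the lower bounds

Let $\mathcal U_n$ be the set of orthogonal matrices in $\mathcal M_n$. A map $F$ from a subset of $\mathcal B_n$ to $\mathcal M_n$ is called *outward* if

$$(M\boldsymbol v)^{\mathrm T}F(M)\boldsymbol v\ge0\qquad\text{whenever }\|M\boldsymbol v\|=\|\boldsymbol v\|. \tag{2}$$

This restricts $F$ only on $\partial\mathcal B_n$. It holds, for example, if $\|F(M)-M\|\le1$ there. We first normalize such maps by the classical Möbius transformation of the matrix ball.

**Lemma 3.** *Let $F:U\to\mathcal M_n$ be continuous, outward, and everywhere nonsingular, where $U\subset\mathcal B_n$. Then there is a continuous $Q:U\to\mathcal U_n$ such that*

$$Q(M)\boldsymbol v=M\boldsymbol v\qquad\text{whenever }\|M\boldsymbol v\|=\|\boldsymbol v\|. \tag{3}$$

*Proof.* Put $R:=\mathrm{pol}(F(M))$. Suppose that $M^{\mathrm T}R\boldsymbol y=-\boldsymbol y$ for a unit vector $\boldsymbol y$. Then $(M\boldsymbol y)^{\mathrm T}R\boldsymbol y=-1$, so $M\boldsymbol y=-R\boldsymbol y$. Since $R^{\mathrm T}F(M)$ is positive definite, this contradicts (2). Hence $I+M^{\mathrm T}R$ is nonsingular.

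With $L:=(I-M^{\mathrm T}M)^{1/2}$ and $L':=(I-MM^{\mathrm T})^{1/2}$, define

$$Q:=M+L'R(I+M^{\mathrm T}R)^{-1}L.$$

This is continuous in $M$. It satisfies (3), because $L\boldsymbol v=0$ for the vectors in question. Given $\boldsymbol x$, put $\boldsymbol y:=(I+M^{\mathrm T}R)^{-1}L\boldsymbol x$. Then

$$\begin{bmatrix}M&L'\\ L&-M^{\mathrm T}\end{bmatrix}\begin{bmatrix}\boldsymbol x\\ R\boldsymbol y\end{bmatrix}=\begin{bmatrix}Q\boldsymbol x\\ \boldsymbol y\end{bmatrix}.$$

The block matrix is orthogonal, since $ML=L'M$. Thus $\|Q\boldsymbol x\|=\|\boldsymbol x\|$. In the symmetric case, $Q=M+L(R+M)^{-1}L$ is also symmetric. □

Below, $H_*$ denotes Borel–Moore homology with coefficients in $\mathbb Z_2$, and $b(X):=\sum_i\dim H_i(X)$. We use the following standard facts [3, Ch. V].

- Homology classes can be pushed forward by proper maps and restricted to open subsets, and these two operations commute.
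- For a closed subset $Z\subset X$, there is an exact sequence
$$\cdots\to H_i(Z)\to H_i(X)\to H_i(X\setminus Z)\xrightarrow{\ \partial\ }H_{i-1}(Z)\to\cdots. \tag{4}$$
It is natural for open restrictions and for proper maps $f:X\to X'$ with $Z=f^{-1}(Z')$.
- For a compact semialgebraic pair $(X,Z)$, the group $H_i(X\setminus Z)$ is the ordinary relative homology group.
- There is an isomorphism $H_{i+d}(\mathbb R^d\times X)\cong H_i(X)$ compatible with all these maps.

A *paving* of $X$ is a finite chain of closed sets $\emptyset=X_0\subset\dots\subset X_r=X$ whose successive differences, the *cells*, are homeomorphic to Euclidean spaces. By (4), a paving with $r$ cells gives $b(X)\le r$.

For $(Q_1,\dots,Q_k)\in\mathcal U_n^k$, put

$$K:=\{\boldsymbol v\mid Q_1\boldsymbol v=\dots=Q_k\boldsymbol v\}.$$

Let $Z_k$ be the closed set of tuples with $K\ne\{0\}$. The next lemma is the key to the proof.

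**Lemma 4.** *The connecting map $\partial:H_i(\mathcal U_n^k\setminus Z_k)\to H_{i-1}(Z_k)$ is zero for all $i$ and all $k\ge1$.*

*Proof.* First, we pave $\mathcal U_n$. The Grassmannians of subspaces of $\mathbb R^n$ have $2^n$ Schubert cells in total. On each cell, the numbers $\dim(E\cap\mathbb R^a)$ are constant, where $\mathbb R^a$ is the span of the first $a$ coordinate vectors [12, §6]. Divide $\mathcal U_n$ according to the Schubert cell containing $E:=\ker(Q-I)$.

In the symmetric case, $E$ determines $Q$. In the general case, the Cayley transform identifies the possible restrictions of $Q$ to $E^\perp$ with the skew-symmetric operators on $E^\perp$, so each piece is a vector bundle over a Euclidean space. In both cases, each piece is a cell. Ordering the pieces by decreasing $\dim E$, and then by increasing dimension of the Schubert cell, gives a paving with $2^n$ cells.

Next, we assign a *type* to each tuple. In the general case, the type is $a:=\dim K$. In the symmetric case, let $K_\pm:=\bigcap_j\ker(Q_j\mp I)$, and let the type be $(a,a'):=(\dim K_+,\dim K_-)$. Here $K=K_+\oplus K_-$, because $Q_j\boldsymbol v=\boldsymbol w$ for all $j$ implies $\boldsymbol v\pm\boldsymbol w\in K_\pm$.

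We claim that $\mathcal U_n^k$ has a paving with $2^{nk}$ cells, on each of which the type is constant. The paving above proves this for $k=1$. Let $C$ be a cell of such a paving of $\mathcal U_n^k$. The subspaces defining the type have constant dimension over $C$, so they and their orthogonal complements form trivial vector bundles. Hence there is a continuous orthogonal matrix $G$ on $C$ with the following property. In the general case, its first $a$ columns span $K$. In the symmetric case, its first $a$ columns span $K_+$ and its last $a'$ columns span $K_-$. Parametrize the next factor by $Q\in\mathcal U_n$ through

$$Q_{k+1}=Q_1GQG^{\mathrm T}\ \ \text{(general case)},\qquad Q_{k+1}=GQG^{\mathrm T}\ \ \text{(symmetric case)}.$$

For the extended tuple, $K$ or $K_+$ becomes $G(E\cap\mathbb R^a)$, and $K_-$ becomes $G(E+\mathbb R^{n-a'})^\perp$. Its type therefore depends only on the cell containing $Q$. This divides $C\times\mathcal U_n$ into $2^n$ cells. Ordering all the resulting cells lexicographically proves the claim.

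Both $Z_k$ and its complement are unions of cells, and they inherit pavings. Consequently,

$$b(Z_k)+b(\mathcal U_n^k\setminus Z_k)\le2^{nk}.$$

On the other hand, $b(\mathcal U_n)=2^n$, by the known mod 2 homology of the orthogonal group [8, §3.D] and of the Grassmannians [12, §§6–7]. The Künneth formula and (4) now give

$$2^{nk}=b(\mathcal U_n^k)=b(Z_k)+b(\mathcal U_n^k\setminus Z_k)-2\operatorname{rank}\partial.$$

Thus $\partial=0$. □

We apply this to convex combinations of orthogonal matrices. Fix $m$. For $1\le k\le m$, let $W_n^k$ be the compact semialgebraic set of tuples

$$(t_1Q_1,\dots,t_mQ_m),\qquad Q_j\in\mathcal U_n,\quad t_j\ge0,\quad \sum_jt_j=1,$$

with at most $k$ nonzero entries. Let $\phi:W_n^k\to\mathcal B_n$ be the sum of the entries, and put

$$D_n^k:=W_n^k\cap\phi^{-1}(\partial\mathcal B_n),\qquad V_n^k:=W_n^k\setminus D_n^k.$$

Then $\phi$ maps $V_n^k$ properly to the open ball $\mathcal B_n^\circ$. By strict convexity of the Euclidean norm, $\|\sum t_jQ_j\boldsymbol v\|=\|\boldsymbol v\|$ holds exactly when all the vectors $Q_j\boldsymbol v$ with $t_j>0$ coincide. Hence, for $k\ge2$, the pair

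$$(W_n^k\setminus W_n^{k-1},\ D_n^k\setminus D_n^{k-1}) \tag{5}$$

is a disjoint union of copies of $(\mathbb R^{k-1}\times\mathcal U_n^k,\ \mathbb R^{k-1}\times Z_k)$.

**Lemma 5.** *If $k\le n$, then $\phi_*:H_*(V_n^k)\to H_*(\mathcal B_n^\circ)$ is zero.*

*Proof.* We use induction on $k$. Since $V_n^1$ is empty, let $2\le k\le n$. Put $N:=\dim\mathcal M_n$, the only degree in which $\mathcal B_n^\circ$ has nonzero homology. Suppose that $z\in H_N(V_n^k)$ satisfies $\phi_*z\ne0$. Then $\phi_*\partial z$ is the fundamental class of the sphere $\partial\mathcal B_n$.

By Lemma 4, the connecting map of the pair (5) vanishes. Therefore, $\partial z\in H_{N-1}(D_n^k)$ restricts to zero on $D_n^k\setminus D_n^{k-1}$. By (4), it is the image of a class $y\in H_{N-1}(D_n^{k-1})$. Thus

$$\phi_*y=[\partial\mathcal B_n]. \tag{6}$$

We examine (6) near $\boldsymbol e_1\boldsymbol e_1^{\mathrm T}$. Let $\mathcal N$ be a small neighborhood of this matrix, homeomorphic to a Euclidean space, in the manifold of matrices of rank one and norm one in $\mathcal M_n$. For $P\in\mathcal N$, choose continuous orthogonal matrices $G_1(P),G_2(P)$ with $P=G_1\boldsymbol e_1\boldsymbol e_1^{\mathrm T}G_2^{\mathrm T}$, taking $G_1=G_2$ in the symmetric case. The map

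$$(P,\widehat M)\mapsto G_1(P)\begin{bmatrix}1&0\\0&\widehat M\end{bmatrix}G_2(P)^{\mathrm T}$$

is a homeomorphism from $\mathcal N\times\mathcal B_{n-1}^\circ$ onto an open set $\Omega\subset\partial\mathcal B_n$. Indeed, $\Omega$ consists of the matrices whose singular value $1$ is simple and whose corresponding rank-one part belongs to $\mathcal N$.

If $\sum t_jQ_j\in\Omega$, strict convexity shows that $G_1^{\mathrm T}Q_jG_2=\mathrm{diag}(1,\widehat Q_j)$ with $\widehat Q_j\in\mathcal U_{n-1}$ whenever $t_j>0$. Over $\Omega$, the map $\phi:D_n^{k-1}\to\partial\mathcal B_n$ is therefore identified with

$$\mathrm{id}\times\phi:\ \mathcal N\times V_{n-1}^{k-1}\to\mathcal N\times\mathcal B_{n-1}^\circ.$$

By induction, this map is zero on homology. Hence $\phi_*y$ restricts to zero on $\Omega$. The fundamental class of a sphere has nonzero restriction to every nonempty open set, which contradicts (6). □

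We can now prove the intermediate value theorem.

**Theorem 1.** *Let $U_1,\dots,U_m$ be a relatively open cover of $\mathcal B_n$. Suppose that each $U_j$ carries a continuous outward map to the nonsingular matrices in $\mathcal M_n$. Then $m\ge n+1$.*

*In particular, for any continuous outward maps $F_1,\dots,F_n:\mathcal B_n\to\mathcal M_n$, there is $M\in\mathcal B_n$ with*

$$\det F_1(M)=\dots=\det F_n(M)=0.$$

*Proof.* Take the maps $Q_j:U_j\to\mathcal U_n$ of Lemma 3 and a subordinate partition of unity $\rho_j$. They define a continuous map

$$s:\mathcal B_n\to W_n^m,\qquad s(M):=(\rho_1(M)Q_1(M),\dots,\rho_m(M)Q_m(M)).$$

If $\|M\boldsymbol v\|=\|\boldsymbol v\|=1$, then $\phi(s(M))\boldsymbol v=M\boldsymbol v$ by (3). Thus $s$ maps $\partial\mathcal B_n$ into $D_n^m$, and the linear homotopy between $\phi\circ s$ and the identity preserves $\partial\mathcal B_n$. Hence $\phi_*s_*$ is the identity on the relative homology of $(\mathcal B_n,\partial\mathcal B_n)$. In particular, $\phi_*$ is nonzero on $H_*(V_n^m)$, and Lemma 5 gives $m>n$.

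The last assertion follows because the $n$ open sets $\{\det F_j\ne0\}$ cannot cover $\mathcal B_n$. □

**Theorem 2.** *For $0<\varepsilon\le1/2$, the topological complexity of Problem P is exactly $n$, in both the symmetric and the general case.*

*Proof.* Algorithm 1 gives the upper bound. By Lemma 1 and Theorem 1, it remains to show that every correct output $R$ is nonsingular and satisfies (2).

Write $M'=QS$, where $Q=\mathrm{pol}(M')$ and $S$ is positive definite. Since $\|R-Q\|<1$, the matrix $R$ is nonsingular. Let $\boldsymbol v$ and $\boldsymbol w=M\boldsymbol v$ be unit vectors, so that $M^{\mathrm T}\boldsymbol w=\boldsymbol v$. For $\boldsymbol u:=Q^{\mathrm T}\boldsymbol w$, we have $\|S\boldsymbol v-\boldsymbol u\|<\varepsilon$ and $\|S\boldsymbol u-\boldsymbol v\|<\varepsilon$. Subtracting gives

$$\|\boldsymbol v-\boldsymbol u\|\le\|(I+S)(\boldsymbol v-\boldsymbol u)\|<2\varepsilon.$$

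Therefore, $\boldsymbol w^{\mathrm T}R\boldsymbol v>\boldsymbol u^{\mathrm T}\boldsymbol v-\varepsilon>1-2\varepsilon^2-\varepsilon\ge0$. □

For Problem E, the cup product method of Schwarz [15] is sufficient.

**Lemma 6.** *Let $\mathcal O$ consist of all symmetric block diagonal matrices with blocks of orders $p_1,\dots,p_s$, each block having a fixed spectrum. Suppose that any two of the $n$ eigenvalues differ by at least $\gamma>0$. If an algorithm returns, for every $A\in\mathcal O$, a matrix $X$ and a diagonal $\Lambda$ with*

$$\sigma_{\min}(X)>1/2,\qquad \|AX-X\Lambda\|<\gamma/8, \tag{7}$$

*then it has at least $d:=\sum_ap_a(p_a-1)/2$ tests.*

*Proof.* Let $(X,\Lambda)$ be continuous and satisfy (7) on an open set $U\subset\mathcal O$. Let $\mu_i$ be an eigenvalue of $A$, with unit eigenvector $\boldsymbol q_i$. From

$$\boldsymbol q_i^{\mathrm T}(AX-X\Lambda)=\boldsymbol q_i^{\mathrm T}X(\mu_iI-\Lambda),$$

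some $\lambda_k$ is within $\gamma/4$ of $\mu_i$. These $n$ intervals are disjoint, so the index $k=k(i)$ is unique and locally constant. Moreover, $\boldsymbol q_i^{\mathrm T}\boldsymbol x_k\ne0$, since otherwise $\|(A-\lambda_kI)\boldsymbol x_k\|>3\gamma/8$. Thus $\boldsymbol q_i\boldsymbol q_i^{\mathrm T}\boldsymbol x_{k(i)}$ trivializes the $i$th eigenline bundle over $U$. Its Stiefel–Whitney class $\xi_i\in H^1(\mathcal O;\mathbb Z_2)$ vanishes on $U$.

If $m$ such sets cover $\mathcal O$, every product of $m$ of the classes $\xi_i$ is zero. However, $\mathcal O$ is a product of complete flag manifolds. The flag manifold of $\mathbb R^p$ is an iterated projective bundle, so the Leray–Hirsch theorem [8, §4.D] gives $\xi_1^{p-1}\xi_2^{p-2}\cdots\xi_{p-1}\ne0$ on it. Hence some product of $d$ classes is nonzero on $\mathcal O$, and $m\ge d+1$. Lemma 1 completes the proof. □

**Theorem 3.** *For $0<\varepsilon\le1/(8n)$, the topological complexity of Problem E is exactly $n(n-1)/2$.*

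*Proof.* Use Lemma 2, and Lemma 6 with one block having eigenvalues $1/n,2/n,\dots,1$. □

Theorem 1 also yields solutions of inverse eigenvalue problems. In the next statement, each prescribed eigenvalue may belong to a different matrix function of the same unknown.

**Theorem 4.** *Let $A_1(C),\dots,A_s(C)$ be real symmetric $n\times n$ matrices depending continuously on a real symmetric $n\times n$ matrix $C$. Suppose that*

$$\|A_j(C)-C\|\le\alpha+\beta\|C\|\qquad(1\le j\le s)$$

*with $\alpha\ge0$ and $0\le\beta<1$. Let $\mu_1,\dots,\mu_s$ be real, and let $p_1,\dots,p_s$ be positive integers with sum at most $n$. Then there is $C$ with*

$$\|C\|\le r:=\frac{\alpha+\max_j|\mu_j|}{1-\beta}$$

*such that, for every $j$, the number $\mu_j$ is an eigenvalue of $A_j(C)$ of multiplicity at least $p_j$.*

*Proof.* If $r=0$, take $C=0$. Otherwise, the maps $F_j(M):=(A_j(rM)-\mu_jI)/r$ satisfy $\|F_j(M)-M\|\le1$ on $\mathcal B_n$, so they are outward.

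Suppose that no solution exists. By compactness, there is $\eta>0$ such that, for each $M\in\mathcal B_n$, the $p_j$th smallest singular value of $F_j(M)$ exceeds $2\eta$ for some $j$. For that $j$, the matrix $F_j(M)+\eta M$ has fewer than $p_j$ eigenvalues in $[-\eta,\eta]$. Hence, at every $M$, at least one of the matrices

$$F_j(M)+\eta M+\frac{i\eta}{p_j}I\qquad(1\le j\le s,\ 0\le i<p_j)$$

is nonsingular. These are at most $n$ continuous outward maps, contrary to Theorem 1. □

The condition $\sum p_j\le n$ cannot be relaxed, as $A_j(C)=C$ with distinct $\mu_j$ shows. Neither can $\beta<1$, as $A_j(C)=0$ with $\mu_j\ne0$ shows.

Finally, all four theorems hold for Hermitian and general complex matrices in place of symmetric and general real ones, with the same counts. Use conjugate transposes, and take real parts in (2) and in the last estimate of Theorem 2. The unitary group and the union of the complex Grassmannians again have total mod 2 Betti number $2^n$, and the Cayley transform uses skew-Hermitian operators. In Lemma 6, first Chern classes replace the $\xi_i$. In Lemma 2, phases rather than signs are chosen over each cell. The remaining steps are unchanged.

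## 4 Comparison with previous work

We first return to the methods of Section 1. The following local statements show that a good initial guess does not remove the need for tests.

**Corollary 1.** *Let $\Lambda^*$ be diagonal, with distinct eigenvalues $\mu_1,\dots,\mu_s$ of multiplicities $p_1,\dots,p_s$.*

*(a) Suppose that an algorithm returns, for all symmetric $A$ near $\Lambda^*$, a matrix $X$ and a diagonal $\Lambda$ with $\sigma_{\min}(X)>1/2$ and $\|AX-X\Lambda\|=o(\|A-\Lambda^*\|)$. Then it has at least $\sum_ap_a(p_a-1)/2$ tests.*

*(b) Fix $a$, and let $r>0$ be sufficiently small. Suppose that an algorithm returns, for all symmetric $A$ with $\|A-\Lambda^*\|\le r$, a symmetric $R$ with $\|R-\mathrm{pol}(A'-\mu_aI)\|<1/4$ for some symmetric $A'$ with $\|A'-A\|<r/4$. Then it has at least $p_a$ tests.*

*Proof.* (a) Restrict to $A=\Lambda^*+r\,\mathrm{diag}(B_1,\dots,B_s)$, where $B_a$ has eigenvalues $1,\dots,p_a$. For small $r$, Lemma 6 applies with $\gamma=r$.

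(b) Add $rM$, with $M\in\mathcal B_{p_a}$, to the $a$th block of $\Lambda^*$. By perturbation theory for invariant subspaces [7, §8.1], an orthogonal matrix $I+O(r)$ separates this block of $A'-\mu_aI$ from the rest. The separated block is $rM'$ with $\|M'-M\|<1/4+O(r)$. The corresponding block of $R$ is within $1/4+O(r)$ of $\mathrm{pol}(M')$. Theorem 2 now applies with $\varepsilon=1/2$. □

The number in (a) is exactly the number of equations that the algorithm of [1] replaces by symmetry conditions. That algorithm needs no data-dependent test once $\Lambda^*$ is fixed, because it may alter the matrix to restore the prescribed multiplicities. A uniformly superlinear refinement step for the direct problem must also handle their splittings, and it needs at least one test for each replaced equation.

Stopping criteria are tests as well, which gives a lower bound on iteration counts.

**Corollary 2.** *Let $\varepsilon$ be as in Theorem 2 or Theorem 3, respectively, and consider an iteration all of whose iterates depend continuously on the input. For Problem P, there is an input for which none of the first $n$ iterates is correct. For Problem E, the same holds for the first $n(n-1)/2$ iterates. If $n\ge2$ and a correct iterate is always followed by correct ones, then for some input no iterate is correct.*

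*Proof.* Let $U_k$ be the open set on which the $k$th iterate is correct. The first two claims follow from Lemma 1 and Theorems 2 and 3. In the last case, the $U_k$ increase. If they covered the compact input set, one of them would cover it, which is impossible. □

Randomization avoids this obstruction. For any fixed symmetric $M$, a uniform shift $t\in(0,\varepsilon)$ gives $\sigma_{\min}(M+tI)\ge\varepsilon/(200n)$ with probability at least $0.99$. Then $O(\log(n/\varepsilon))$ Newton–Schulz steps solve Problem P without any test.

Next, we discuss the topological background. Smale [17] introduced topological complexity for finding all roots of a complex polynomial. Vassiliev [19] showed that it equals $n-1$ when the degree $n$ is a prime power and the accuracy is sufficiently high. The impossibility of a single continuous choice of eigenvectors is classical. Related obstructions appear in the crossing rule [6], in shift strategies for the QR algorithm [10], and in continuous canonicalization [4]. To our knowledge, the exact counts in Theorems 2 and 3 and the statements of Theorems 1 and 4 have not been obtained before.

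Several ingredients are known. Lemma 6 is an application of [15]. Covering by eigenvalue shifts is the device used by Singhof [16] for the Lusternik–Schnirelmann category of the unitary group. The stratification by $\ker(Q-I)$ is that of Miller [11], and paving a product one factor at a time resembles the construction of Rhoades [14].

The new step is the use of this paving in Lemma 5. The sign function and the polar factor are uniquely defined and continuous on nonsingular matrices, so the isospectral argument of Lemma 6 gives no bound for Problem P. Instead, passing to the boundary of the ball lowers both the matrix order and the number of terms in a convex combination by one.

## 5 Examples

The first example shows that Theorem 1 cannot be obtained by restricting to diagonal matrices. Let $M=\mathrm{diag}(c_1,\dots,c_n)$ with $|c_i|\le1$. If $F_1,\dots,F_n$ are continuous, outward, and diagonal, then the Poincaré–Miranda theorem, applied to the functions $[F_j(M)]_{jj}$, produces a common singular point.

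Off-diagonal perturbations destroy this argument. Let $T$ have ones on its two adjacent off-diagonals and zeros elsewhere. For small $\eta>0$, the matrix $M+\eta T$ is unreduced tridiagonal and has simple eigenvalues. By compactness, its eigenvalue gaps exceed some $\tau\in(0,\eta)$ throughout the cube. Hence

$$M+\eta T\qquad\text{and}\qquad M+\eta T+\tau I$$

are never singular together. If $3\eta<\varepsilon$, one test therefore solves Problem P for diagonal inputs of any order. Theorem 2 shows that, on the whole ball, eigenvalue repulsion cannot save even one test.

The second example is an affine instance of Theorem 4. Given symmetric $B_j$ and numbers $\theta_j\in(1/2,1]$, let

$$\widetilde A_j(C):=B_j+\theta_jC+(1-\theta_j)\,\mathrm{diag}(C),$$

where $\mathrm{diag}(C)$ is the diagonal part of $C$. The same modification is thus applied to several systems, with its couplings weakened by different factors. The maps $\widetilde A_j/\theta_j$ satisfy the hypothesis with $\beta=\max_j(1-\theta_j)/\theta_j<1$. Consequently, a single real symmetric $C$ gives each $\widetilde A_j(C)$ any prescribed real eigenvalue with multiplicity at least $p_j$, provided that $\sum p_j\le n$. No genericity, gap, or Jacobian condition is needed.

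## 6 Concluding remarks

We have determined the topological complexity of the matrix sign function and the polar factor for $\varepsilon\le1/2$, and of symmetric diagonalization for $\varepsilon\le1/(8n)$. A deterministic method that must produce these objects for all inputs cannot replace its tests by continuous operations. The counts refer to the whole computation tree, so they force only logarithmically many tests along a single run. They also place no restriction on an inverse eigenvalue method that never forms such a splitting or basis. The existence theorem uses a full symmetric unknown, and it remains to find which structured families admit an analogue.
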